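\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exmp}{Example}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\numberwithin{equation}{section}

\title[Volatility modeling with prices missing not at random]{Functional conditional volatility modeling with prices missing not at random: identification, rates and a sharp threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study a heteroscedastic scalar-on-function regression for returns, with bounded regression and variance operators and martingale difference errors of bounded fourth moment. Some prices are missing, so only the sums of the returns between recorded prices are seen. The recording rule is unknown. It may depend on current and past returns, but not on future errors. Each price is recorded with probability at least a known $\pi>0$, given the past.

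Suppose first that the covariates are exogenous and the two end prices are recorded. Then both operators are identified at every sampled curve. For each fixed $\pi$, a closed-form estimator has in-sample risk of the complete-data order on well-spread designs, without stationarity or mixing. For the variance, this requires a known mean, or else sub-Gaussian errors and a mean that can be estimated slightly faster. With a known mean and a variance that is constant on $K$ equally visited cells, the minimax risk over designs is $K/(n\pi^3)$ up to a factor $\log(1+1/\pi)$, once $n\pi^3\gtrsim K\log K$.

When the covariates may react to the past, a threshold appears at $\pi=1/2$. Above it we obtain uniform rates, for sub-Gaussian errors and gaps that start throughout the covariate space. At or below it, the variance need not be identified.
\end{abstract}
\maketitle

\section{Introduction}

Risk measurement and hedging depend on the conditional variance of asset returns. Nonparametric regression estimates this variance without imposing a GARCH-type formula. Fan and Yao \cite{FY} smooth squared residuals. Minimax rates for the variance function were found in \cite{WBCL,CLW,SGWH}, and Aronow and Lopatto \cite{AL} recently treated a constant variance under rough multivariate designs. Chaouch \cite{Ch} allowed the predictor to be a curve, using the ergodic framework of La\"ib and Louani \cite{LL}. All of these papers concern complete data.

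Incomplete responses have been studied for variance functions \cite{PG} and for functional regression \cite{LLV}. Our starting point is the work of Djeniah, Chaouch and Bouchentouf \cite{DCB}, who combine the two. They estimate a functional volatility operator from complete cases and from imputed residuals. They assume that returns are missing at random (MAR): given the predictor, the size of a return has no bearing on whether it is observed.

This assumption is doubtful for financial data. Trading is halted after large moves, and quotes go stale after small ones. If the returns themselves are lost, the assumption cannot simply be dropped, because the lost returns could have any variance. Identification then rests on a selection model or on an exclusion restriction, as in \cite{dH}.

What is usually missing, however, is a \emph{price}. The next recorded price reveals the sum of the returns over the gap. We show that these sums can replace the MAR assumption. Using them is not immediate, because the gap lengths depend on the errors and least squares on the gaps is inconsistent.

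The closest earlier work deals with endogenous observation times. Cochrane \cite{Co}, Hall and Rust \cite{HR}, and Duffie and Glynn \cite{DG} use parametric models for the process and for its sampling. Fukasawa \cite{Fu} and Li et al.\ \cite{LMRZZ} allow general stopping times, but their mesh tends to zero and their target is integrated volatility. Linton and Whang \cite{LW} study nonparametric estimation from sums over groups whose formation does not depend on the responses. Here the gaps do not shrink, they depend on the responses, and the rule that produces them is not modeled.

\subsection{Contributions and organization of the paper}
Throughout, the operators are bounded, the errors have bounded conditional fourth moments, and the recording rule does not anticipate future errors. The first three results also assume exogenous covariates and recorded end prices.

\begin{enumerate}
\item The total mean and total variance of every gap are identified, whatever the recording rule. If each price is recorded with conditional probability at least $\pi>0$, the daily values are identified too (Theorem \ref{T1}).
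\item If such a $\pi$ is known, one linear system per operator attains the complete-data rate in the empirical norm, for fixed $\pi$ and well-spread designs (Theorem \ref{T2}). For the variance we need a known mean, or sub-Gaussian errors and a mean that can be estimated slightly faster.
\item With a known mean and a piecewise constant variance, the effective sample size in the worst design is $n\pi^3$, up to $\log(1+1/\pi)$ (Theorems \ref{T2} and \ref{T3}). For comparison, recording prices independently at rate $\pi$ leaves about $n\pi^2$ complete returns.
\item For correctly specified finite-dimensional models, with exogenous covariates and ergodic data, we obtain asymptotic normality and confidence intervals (Theorem \ref{T4}).
\item Without exogeneity, $\pi=1/2$ is a sharp threshold. Above it we prove uniform rates, for sub-Gaussian errors and gaps that start in every cell of a partition. At or below it, identification can fail (Theorems \ref{T5} and \ref{T6}).
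\end{enumerate}

Several ingredients are classical. The moment conditions are Wald's identities, and instruments dated before a multi-period interval go back at least to \cite{HH}. Our geometric weights resemble the eligibility traces of temporal difference learning \cite{TVR,Bo}, although ours look forward in time. The proofs use the log-determinant argument of Lai and Wei \cite{LaW} and a matrix inequality of Tropp \cite{Tr}. The main new step is Lemma \ref{L2}. It is a summation by parts which shows that a single instrument is strong for all recording rules at once.

Section \ref{setting} describes the model and the recording mechanism. Section \ref{est} defines the estimators, and Section \ref{main} states the assumptions and results. Section \ref{disc} lists what remains open. The proofs come last.

\subsection{Notations}
We write $\|g\|_n^2=n^{-1}\sum_{t=1}^n g(X_t)^2$. This norm includes the days that fall inside gaps. For symmetric matrices, $M\preceq M'$ means that $M'-M$ is positive semidefinite, and $\|v\|_M^2=v^\top Mv$. The letters $c$ and $C$ denote positive constants that depend only on the bound $L$ of Section \ref{main}. The constant $C_\pi$ may also depend on $\pi$.

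\section{Settings}\label{setting}

\subsection{Model}
Let $(\mathcal E,d_{\mathcal E})$ be a semi-metric space and let $(\G_t)$ be a filtration. The predictor $X_t\in\mathcal E$ is $\G_{t-1}$-measurable. The log price $P_t$ is $\G_t$-measurable, and its increments satisfy
\begin{equation}\label{model}
Y_t=P_t-P_{t-1}=m(X_t)+\sqrt{U(X_t)}\,\varepsilon_t,\qquad
\E(\varepsilon_t\mid\G_{t-1})=0,\quad \E(\varepsilon_t^2\mid\G_{t-1})=1 .
\end{equation}
This is the model of \cite{Ch,DCB}. Stationarity is assumed only in Theorem \ref{T4}.

\subsection{Missing prices}
Let $\delta_t=1$ if $P_t$ is recorded and $\delta_t=0$ otherwise. We require that $\delta_t$ be $\G_t$-measurable. Thus $\delta_t$ may be a function of $Y_t$ and of earlier returns, whether or not those were observed. All predictors are observed. Except in the stationary settings of Theorems \ref{T4} and \ref{T6}, we start at a recorded price, so $\delta_0=1$.

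Let $\tau_0<\tau_1<\cdots$ be the recorded dates. The $j$th \emph{gap}, its length and its return are
\[
I_j=\{\tau_{j-1}+1,\dots,\tau_j\},\qquad \ell_j=\tau_j-\tau_{j-1},\qquad R_j=\sum_{t\in I_j}Y_t .
\]
A gap of length one is a complete case. The data consist of the $X_t$, the $\delta_t$ and the $R_j$. The last recorded date before $t$ is $s(t)=\max\{u<t:\delta_u=1\}$, which is $\G_{t-1}$-measurable.

\subsection{Recording rules: examples}
\begin{exmp}[Trading halts]
Let the $Y_t$ be i.i.d.\ $\mathcal N(0,U)$, and let $\delta_t=\mathbf 1\{|Y_t|\le y_0\}$ and $p=\PP(\delta_t=1)$. Denote by $v_-<U<v_+$ the second moments of $Y_t$ given $\delta_t=1$ and given $\delta_t=0$. The complete-case estimator converges to $v_-$. Since $\E(R_j^2\mid\ell_j)=(\ell_j-1)v_++v_-$, least squares of $R_j^2$ on $\ell_j$ without intercept converges to $U+(v_+-v_-)p(1-p)/(2-p)$. Both estimators are inconsistent.
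\end{exmp}

\begin{exmp}[Stale quotes]
Let $\delta_t=\mathbf 1\{|P_t-P_{s(t)}|>y_0\}$. This rule depends on all the unobserved returns of the current gap. If the errors are conditionally Gaussian and $U\ge u_0>0$, then $\PP(\delta_t=1\mid\G_{t-1})\ge\PP(|\mathcal N(0,u_0)|>y_0)$.
\end{exmp}

\section{Definition of the estimators}\label{est}

Put $e_t=\sqrt{U(X_t)}\,\varepsilon_t$, and define
\[
S_j=\sum_{t\in I_j}e_t,\qquad B_t=\sum_{s(t)<u<t}e_u,\qquad \xi_t=2B_te_t+e_t^2-U(X_t).
\]
Since $B_t$ is $\G_{t-1}$-measurable, both $(e_t)$ and $(\xi_t)$ are martingale differences. If $\delta_n=1$, then for any weights $w_t$,
\begin{equation}\label{wald}
\begin{aligned}
\sum_j w_{\tau_{j-1}}\Big(R_j-\sum_{t\in I_j}m(X_t)\Big)&=\sum_{t=1}^n w_{s(t)}e_t,\\
\sum_j w_{\tau_{j-1}}\Big(S_j^2-\sum_{t\in I_j}U(X_t)\Big)&=\sum_{t=1}^n w_{s(t)}\xi_t .
\end{aligned}
\end{equation}
If each $w_t$ is bounded and $\G_t$-measurable, both sums have mean zero. The weight of a gap must therefore be fixed before its length is known. The problem is to choose such weights so that \eqref{wald} determines $m$ and $U$.

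\subsection{Forward-weighted estimator}
Let $\varphi:\mathcal E\to\mathbb R^K$ be a dictionary, such as the indicators of a partition or polynomials in principal component scores. It may be chosen after seeing $X_1,\dots,X_n$. Write $\varphi_t=\varphi(X_t)$, and assume that $G=\sum_{t=1}^n\varphi_t\varphi_t^\top$ is invertible. With $\pi$ as in (A3) below, define the instruments by
\begin{equation}\label{z}
z_n=0,\qquad z_{t-1}=\varphi_t+(1-\pi)z_t .
\end{equation}
So $z_t$ is a discounted sum of the \emph{future} dictionary vectors. Set
\[
z_{(j)}=z_{\tau_{j-1}},\qquad x_j=\sum_{t\in I_j}\varphi_t,\qquad A=\sum_j z_{(j)}x_j^\top .
\]
Given an estimate $\tilde m$ of the mean, let $\tilde R_j=R_j-\sum_{t\in I_j}\tilde m(X_t)$, and define
\begin{equation}\label{ab}
\hat a=A^{-1}\sum_j z_{(j)}R_j,\qquad \hat b=A^{-1}\sum_j z_{(j)}\tilde R_j^2 .
\end{equation}
Both vectors are set to zero if $A$ is singular. The estimator $\hat m$ is $\varphi^\top\hat a$ truncated to $[-L,L]$, and $\hat U$ is $\varphi^\top\hat b$ truncated to $[0,L]$. One may take $\tilde m=\hat m$, computed from a different dictionary.

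\subsection{Imputed estimator}
Future predictors are not valid instruments when they react to past returns. In that case, fix a partition $C_1,\dots,C_K$ of $\mathcal E$. Say that gap $j$ \emph{starts in} $C_k$ if $X_{\tau_{j-1}+1}\in C_k$, and let $\mathcal J_k$ be the set of the first $N$ such gaps. Let $I_j'$ be $I_j$ without its first day. The estimator $\check m$ is constant on the cells and solves
\begin{equation}\label{imp}
\check m(C_k)=\frac1N\sum_{j\in\mathcal J_k}\Big(R_j-\sum_{t\in I_j'}\check m(X_t)\Big),\qquad k=1,\dots,K .
\end{equation}
It is then truncated to $[-L,L]$. The term in brackets imputes the first return of the gap. The estimator $\check U$ solves the same linear system with $R_j$ replaced by $(R_j-\sum_{t\in I_j}\check m(X_t))^2$.

\section{Assumptions and main results}\label{main}

Fix known constants $L\ge6$ and $\pi\in(0,1]$, and let $n\ge2$.
\begin{itemize}
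\item[\textbf{(A1)}] $|m|\le L$, $0<U\le L$ and $\E(\varepsilon_t^4\mid\G_{t-1})\le L$.
\item[\textbf{(A2)}] $X_1,\dots,X_n$ are $\G_0$-measurable, and $\delta_n=1$.
\item[\textbf{(A3)}] $\PP(\delta_t=1\mid\G_{t-1})\ge\pi$.
\item[\textbf{(A4)}] $\E(e^{u\varepsilon_t}\mid\G_{t-1})\le e^{Lu^2}$ for all real $u$.
\end{itemize}

Assumption (A2) is exogeneity: the other conditions hold given the whole path of the predictor. It places no restriction on the dependence within that path. It is plausible when the predictor comes from a large market and the response from a small one. Under (A2), all risks and probabilities are conditional on $\G_0$.

Assumption (A3) conditions on the past but not on $Y_t$. It therefore allows rules under which the price that follows a large return is never recorded. Assumption (A4) is needed only when an estimated mean is plugged in, and in Theorem \ref{T5}.

\subsection{Properties of the forward-weighted estimator}

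\subsubsection{Identification}
\begin{thm}\label{T1}
Consider two models with operators $(m,U)$ and $(m',U')$. Suppose that both satisfy (A1) and (A2), and that they give the same law to the data. Then, almost surely and for every gap,
\[
\sum_{t\in I_j}m(X_t)=\sum_{t\in I_j}m'(X_t),\qquad \sum_{t\in I_j}U(X_t)=\sum_{t\in I_j}U'(X_t).
\]
If (A3) also holds, then $m(X_t)=m'(X_t)$ and $U(X_t)=U'(X_t)$ almost surely for all $t\le n$.
\end{thm}

When the errors are i.i.d.\ Gaussian and independent of the recorded dates, the law of the data depends on $(m,U)$ only through these gap totals. So an unknown rule identifies as much as an ignorable rule with the same recorded dates does in that case.

\subsubsection{Rate of convergence}
Define
\[
\eta(g)=\min_{v}\|g-\varphi^\top v\|_n,\qquad \mu=\max_{t\le n}\varphi_t^\top G^{-1}\varphi_t,\qquad
\gamma=K\exp\Big(-\frac{\pi^3}{256\,\mu}\Big),
\]
and $\Lambda=\log(1+1/\pi)$. For a well-spread design, the leverage $\mu$ is of order $K/n$.

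\begin{thm}\label{T2}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] $\displaystyle\E\|\hat m-m\|_n^2\le C\Big(\frac{\eta(m)^2}{\pi^2}+\frac{K\Lambda}{n\pi^2}+\gamma\Big)$.
\item[(ii)] If $\tilde m=m$, then $\displaystyle\E\|\hat U-U\|_n^2\le C\Big(\frac{\eta(U)^2}{\pi^2}+\frac{K\Lambda}{n\pi^3}+\gamma\Big)$.
\item[(iii)] Assume (A4) as well, and let $\tilde m$ be any estimator bounded by $L$, possibly computed from the same data. Then the bound in (ii) holds after adding $C\pi^{-4}(\log n)^2\,\E\|\tilde m-m\|_n^2$.
\end{itemize}
\end{thm}

\begin{cor}\label{C1}
Assume (A1)--(A3), $\tilde m=m$ and $|U(x)-U(y)|\le L\,d_{\mathcal E}(x,y)^\beta$. Let $X_1,\dots,X_n$ lie in $K$ disjoint cells of diameter at most $h$. Let $\varphi$ list the indicators of the cells that contain at least $512\pi^{-3}\log n$ curves, and put $\hat U=0$ if there is no such cell. Then
\[
\E\|\hat U-U\|_n^2\le C_\pi\Big(h^{2\beta}+\frac{K\log n}{n}\Big).
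\]
The factor $\log n$ can be removed if every occupied cell is retained. If $m$ satisfies the same H\"older condition with exponent $\alpha$, the same bound holds for $\hat m$ with $\alpha$ in place of $\beta$.
\end{cor}

\begin{rem}
Suppose that $K$ is of order $1/\phi(h)$, where $\phi$ is the small ball function. The bound is then the square of $h^\beta+\sqrt{\log n/(n\phi(h))}$, up to constants. This is the rate that \cite{DCB} obtain in the uniform norm, under MAR and ergodicity.

On $[0,1]^d$, with of order $nh^d$ points in each cell, we obtain $n^{-2\beta/(2\beta+d)}$. This is the classical complete-data rate \cite{WBCL,CLW}. Theorem \ref{T2} gives the same rate for $\beta>1$ with any dictionary for which $\mu=O(K/n)$ and $\eta(U)=O(K^{-\beta/d})$. By part (iii), the rate persists for an unknown mean if (A4) holds and $\alpha>\beta$. We do not claim that (iii) is optimal when $\alpha\le\beta$.
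\end{rem}

\subsubsection{Lower bound}
\begin{thm}\label{T3}
Let $K$ be an even divisor of $n$ with $K\le n\pi^3$, and partition $\mathcal E$ into $K$ nonempty cells. There is a deterministic design, visiting each cell $n/K$ times, for which
\[
\inf_{\tilde U}\ \sup\ \E\|\tilde U-U\|_n^2\ \ge\ \frac{K}{400\,n\pi^3}.
\]
The infimum is over all estimators. The supremum is over the models with this design that satisfy (A1)--(A4), have $m=0$, and have $U$ constant on the cells.
\end{thm}

For any design that visits the cells equally often, we have $\mu=K/n$ and $\eta(U)=0$. Moreover, $\gamma\le K/(n\pi^3)$ once $n\pi^3\ge CK\log K$. In that range, Theorem \ref{T2}(ii) matches the lower bound up to the factor $\Lambda$.

\subsubsection{Asymptotic distribution and confidence intervals}
Here we compute \eqref{ab} from the gaps contained in $\{1,\dots,n\}$, with $\tilde m=\varphi^\top\hat a$ and without truncation. No particular price has to be recorded. Set
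\begin{gather*}
\hat\Gamma=\sum_j z_{(j)}\tilde R_jx_j^\top,\qquad
\hat\zeta_j=z_{(j)}(\tilde R_j^2-x_j^\top\hat b)-2\hat\Gamma A^{-1}z_{(j)}\tilde R_j,\\
\hat\Sigma=nA^{-1}\Big(\sum_j\hat\zeta_j\hat\zeta_j^\top\Big)A^{-\top}.
\end{gather*}

\begin{thm}\label{T4}
Let $(X_t,Y_t,\delta_t)_{t\in\mathbb Z}$ be stationary and ergodic. Let $\G_t$ be generated by $(X_u)_{u\in\mathbb Z}$ and $(Y_u,\delta_u)_{u\le t}$, and assume that the returns satisfy \eqref{model}, (A1) and (A3). Suppose that $m=\varphi^\top a$ and $U=\varphi^\top b$, where $\varphi$ is fixed and bounded and $\E\varphi_0\varphi_0^\top$ is nonsingular. Then there is a matrix $\Sigma$ such that
\[
\sqrt n\,(\hat b-b)\overset{\mathcal D}{\longrightarrow}\mathcal N(0,\Sigma),\qquad \hat\Sigma\overset{\PP}{\longrightarrow}\Sigma .
\]
\end{thm}

Let $q_{\nu/2}$ be the upper $\nu/2$ quantile of $\mathcal N(0,1)$. If $\varphi(x)^\top\Sigma\varphi(x)>0$, the interval
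\[
\varphi(x)^\top\hat b\ \pm\ q_{\nu/2}\sqrt{\varphi(x)^\top\hat\Sigma\varphi(x)/n}
\]
covers $U(x)$ with probability tending to $1-\nu$. It requires no estimate of the recording rule.

\subsection{Properties of the imputed estimator}
We now drop (A2). The predictor may react to past returns and to past recordings.

\subsubsection{Uniform consistency}
\begin{thm}\label{T5}
Assume (A1), (A3) and (A4) for all $t\ge1$, with $\pi>1/2$. Suppose that $m$ and $U$ vary by at most $\eta$ on each cell. For $\nu\in(0,1)$, put $\rho=(2+\log(K/\nu))^4/\sqrt N$, and suppose that $\rho\le c(2\pi-1)$ for a small enough constant $c$. Then the following holds outside an event of probability at most $\nu$. If at least $N$ gaps start in each cell, then $\check m$ and $\check U$ are well defined, and
\[
\sup_{x\in\mathcal E}|\check m(x)-m(x)|+\sup_{x\in\mathcal E}|\check U(x)-U(x)|\le\frac{C(\eta+\rho)}{(2\pi-1)^2}.
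\]
\end{thm}

For H\"older operators, cells of diameter $h$ and $N$ of order $n\phi(h)$, the bound is of order $h^{\min(\alpha,\beta)}+(n\phi(h))^{-1/2}$, up to logarithms.

\subsubsection{Sharpness of the threshold}
\begin{thm}\label{T6}
Let $\mathcal E=\{c_{+1},c_{-1}\}$. There are stationary ergodic models, indexed by $\theta\in[-1/4,1/4]$, with the following properties.
\begin{itemize}
\item[(i)] They satisfy (A1) and (A4), and $\PP(\delta_t=1\mid\G_{t-1})=1/2$.
\item[(ii)] Each gap starts at either point with probability $1/2$.
\item[(iii)] $m=0$ and $U(c_{\pm1})=1\pm\theta$.
\item[(iv)] The law of the entire observed process does not depend on $\theta$.
\end{itemize}
\end{thm}

These models satisfy (A3) for every $\pi\le1/2$. Hence the condition $\pi>1/2$ in Theorem \ref{T5} cannot be weakened.

\section{Discussion and future work}\label{disc}

When prices rather than returns are missing, the martingale structure of the model can take the place of the MAR assumption. With exogenous predictors, any positive recording probability is enough. With feedback, the recording probability must in general exceed one half.

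Three questions remain open. First, the error of the mean enters Theorem \ref{T2}(iii) at first order, whereas under MAR it enters at second order. We do not know the minimax effect of a rough mean here. Second, we have not shown that the factor $\pi^{-2}$ on the approximation error is necessary. The dependence on $\pi$ is therefore settled, up to $\Lambda$, only for correctly specified finite-dimensional models with a known mean. Third, Lemma \ref{L2} holds for arbitrary sequences, so it may also apply to nonlinear classes such as single functional index models.

Scheduled holidays violate (A3). The first part of Theorem \ref{T1} covers them, and for Theorem \ref{T2} each holiday can be merged with the next trading day into one period. We have not studied the estimators numerically.

\section*{Proof of main results}
\setcounter{equation}{0}
\renewcommand{\theequation}{P.\arabic{equation}}

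We first establish four lemmas. Define
\[
H_0=\sum_{t=0}^n z_tz_t^\top,\qquad H_t=H_0+\sum_{u=1}^t z_{s(u)}z_{s(u)}^\top,\qquad H=H_n .
\]
Under (A2), $H_t$ is $\G_{t-1}$-measurable for $t\ge1$. By \eqref{z}, $(v^\top\varphi_t)^2\le2(v^\top z_{t-1})^2+2(v^\top z_t)^2$ for every $v$. Therefore
\begin{equation}\label{GH}
G\preceq4H_0\preceq4H .
\end{equation}

\begin{lem}[Tropp {\cite[Section 2]{Tr}}]\label{L1}
Let $Z_t$ and $V_t$ be bounded symmetric $K\times K$ random matrices, with $(Z_t)$ adapted and $(V_t)$ predictable. If $\log\E(e^{Z_t}\mid\G_{t-1})\preceq V_t$ for all $t$, then $\E\operatorname{tr}\exp\{\sum_{t\le n}(Z_t-V_t)\}\le K$.
\end{lem}

\begin{lem}\label{L2}
Let $t_0<t_1$ be recorded dates, let $\lambda\in[0,1]$, and let $w_{t_0},\dots,w_{t_1}$ be real numbers. Put $f_t=w_{t-1}-(1-\lambda)w_t$. Then, with all sums over $t_0<t\le t_1$,
\begin{equation}\label{key}
2\sum w_{s(t)}f_t=w_{t_0}^2-w_{t_1}^2+\lambda\sum\big(w_t^2+w_{s(t)}^2\big)+\sum(\delta_t-\lambda)\big(w_t-w_{s(t)}\big)^2 .
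\end{equation}
\end{lem}

\begin{proof}
Write $f_t=(w_{t-1}-w_t)+\lambda w_t$. On the gap between consecutive recorded dates $u<u'$, the first part contributes
\[
2w_u(w_u-w_{u'})=w_u^2-w_{u'}^2+(w_{u'}-w_u)^2
\]
to the left side. Summing over the gaps gives $w_{t_0}^2-w_{t_1}^2+\sum\delta_t(w_t-w_{s(t)})^2$. For the second part, use $2w_{s(t)}w_t=w_t^2+w_{s(t)}^2-(w_t-w_{s(t)})^2$.
\end{proof}

\begin{lem}\label{L3}
Assume (A2) and (A3). On an event $\Omega$ of probability at least $1-\gamma$, the matrix $A$ is invertible and
\[
\|A^{-1}y\|_G\le8\pi^{-1}\|y\|_{H^{-1}}\qquad\text{for all }y\in\mathbb R^K .
\]
\end{lem}

\begin{proof}
We have $A=\sum_{t=1}^n z_{s(t)}\varphi_t^\top$. Let $g_t=z_t-z_{s(t)}$, which is $\G_{t-1}$-measurable. Apply \eqref{key} on $[0,n]$ with $\lambda=\pi$ and $w_t=v^\top z_t$, for an arbitrary $v$. Since $z_n=0$, this gives
\begin{equation}\label{sym}
A+A^\top\succeq\pi H+\sum_{t=1}^n(\delta_t-\pi)g_tg_t^\top .
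\end{equation}

Put $\bar g_t=H_0^{-1/2}g_t$. By \eqref{z}, $\|z_t\|_{G^{-1}}\le\sqrt\mu/\pi$. Together with \eqref{GH}, this yields $|\bar g_t|^2\le16\mu/\pi^2$. Let $\kappa=\pi^2/(64\mu)$ and $Z_t=-\kappa\delta_t\bar g_t\bar g_t^\top$. We use the inequalities $\log M\preceq M-I$ and $e^{-y}\le1-7y/8$ for $0\le y\le1/4$. With (A3), they give
\[
\log\E(e^{Z_t}\mid\G_{t-1})\preceq-\tfrac78\kappa\pi\,\bar g_t\bar g_t^\top .
\]
By Lemma \ref{L1} and Markov's inequality, the event
\[
\Omega=\Big\{\sum_{t=1}^n\big(\tfrac78\pi-\delta_t\big)g_tg_t^\top\preceq\tfrac\pi4H_0\Big\}
\]
has probability at least $1-Ke^{-\kappa\pi/4}=1-\gamma$.

Since $\sum g_tg_t^\top\preceq2H$, on $\Omega$ we have
\[
\sum(\delta_t-\pi)g_tg_t^\top\succeq-\tfrac\pi8\cdot2H-\tfrac\pi4H_0\succeq-\tfrac\pi2H .
\]
So \eqref{sym} gives $v^\top Av\ge\frac\pi4\|v\|_H^2$ for all $v$, and $A$ is invertible. For $v=A^{-1}y$ we get $\frac\pi4\|v\|_H^2\le v^\top y\le\|v\|_H\|y\|_{H^{-1}}$. Finally, $\|v\|_G\le2\|v\|_H$ by \eqref{GH}.
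\end{proof}

\begin{lem}\label{L4}
Under (A1)--(A3),
\[
\E\Big\|\sum_{t=1}^n z_{s(t)}e_t\Big\|_{H^{-1}}^2\le LK\Lambda,\qquad
\E\Big\|\sum_{t=1}^n z_{s(t)}\xi_t\Big\|_{H^{-1}}^2\le\frac{34L^3K\Lambda}{\pi}.
\]
\end{lem}

\begin{proof}
Let $h_t=z_{s(t)}^\top H_t^{-1}z_{s(t)}$. Let $(\chi_t)$ stand for either $(e_t)$ or $(\xi_t)$, and put $M_t=\sum_{u\le t}z_{s(u)}\chi_u$. Because $H_t$ is predictable and increasing,
\[
\E\big(\|M_t\|_{H_t^{-1}}^2\mid\G_{t-1}\big)\le\|M_{t-1}\|_{H_{t-1}^{-1}}^2+h_t\,\E(\chi_t^2\mid\G_{t-1}).
\]
Hence
\begin{equation}\label{LW}
\E\|M_n\|_{H^{-1}}^2\le\sum_{t=1}^n\E(h_t\chi_t^2).
\end{equation}

Since $\det H_{t-1}=(1-h_t)\det H_t$, we have
\[
\sum_t h_t\le\log\det(H_0^{-1}H)\le K\log\{\operatorname{tr}(H_0^{-1}H)/K\}.
\]
By (A3), $\PP(s(t)=u)\le(1-\pi)^{t-u-1}$ for $u<t$. Therefore $\E H\preceq(1+1/\pi)H_0$, and Jensen's inequality gives $\sum_t\E h_t\le K\Lambda$. The first claim now follows from \eqref{LW}.

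For the second claim, note that $\E(\xi_t^2\mid\G_{t-1})\le8LB_t^2+2L^3$. We have $B_{t+1}=(1-\delta_t)(B_t+e_t)$ and $(B_t+e_t)^2\ge B_t^2/2-e_t^2$. It follows that
\[
\E(B_{t+1}^2\mid\G_{t-1})=B_t^2+U(X_t)-\E\{\delta_t(B_t+e_t)^2\mid\G_{t-1}\}\le(1-\tfrac\pi2)B_t^2+2L .
\]
If $\delta_t=0$, then $s(t+1)=s(t)$ and so $h_{t+1}\le h_t$. If $\delta_t=1$, then $B_{t+1}=0$. In both cases $h_{t+1}B_{t+1}^2\le h_tB_{t+1}^2$. Thus
\[
\E(h_{t+1}B_{t+1}^2)\le(1-\tfrac\pi2)\E(h_tB_t^2)+2L\,\E h_t .
\]
Since $B_1=0$, summation gives $\sum_t\E(h_tB_t^2)\le4LK\Lambda/\pi$. Inserting this in \eqref{LW} yields the bound $(32L^2/\pi+2L^3)K\Lambda$.
\end{proof}

\subsection*{Proof of Theorem \ref{T1}}
Let $f_t=(m-m')(X_t)$ and $w_t=\sum_{u=t+1}^nf_u$. By (A1) and (A2), these weights are bounded and $\G_0$-measurable in both models. The left side of the first line of \eqref{wald} is a function of the data. It has mean zero both with $m$ and with $m'$. Subtracting, we obtain $\E\sum_tw_{s(t)}f_t=0$. On the other hand, Lemma \ref{L2} with $\lambda=0$ gives
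\[
2\sum_{t=1}^nw_{s(t)}f_t=w_0^2+\sum_j\Big(\sum_{t\in I_j}f_t\Big)^2 .
\]
So every gap sum of $f$ vanishes almost surely.

Consequently $S_j=R_j-\sum_{t\in I_j}m(X_t)$ is the same function of the data in both models. We repeat the argument with $f_t=(U-U')(X_t)$ and the second line of \eqref{wald}.

In either case $f_t$ is $\G_0$-measurable, and it vanishes on $\{\delta_{t-1}=\delta_t=1\}$. Under (A3), this event has probability at least $\pi^2$ given $\G_0$. Hence $f_t=0$ almost surely. \qed

\subsection*{Proof of Theorem \ref{T2}}
Since $H\succeq\sum_j\ell_jz_{(j)}z_{(j)}^\top$, the Cauchy--Schwarz inequality gives, for any real numbers $y_j$,
\begin{equation}\label{CS}
\Big\|\sum_jz_{(j)}y_j\Big\|_{H^{-1}}^2\le\sum_j\frac{y_j^2}{\ell_j}.
\end{equation}

We begin with the variance. Let $b$ attain $\eta(U)$, and put
\[
r_t=U(X_t)-\varphi_t^\top b,\qquad D_j=\sum_{t\in I_j}(m-\tilde m)(X_t).
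\]
Then $\tilde R_j=S_j+D_j$. On $\Omega$, equations \eqref{ab} and \eqref{wald} give
\[
A(\hat b-b)=\sum_tz_{s(t)}\xi_t+\sum_jz_{(j)}\sum_{t\in I_j}r_t+\sum_jz_{(j)}(2S_jD_j+D_j^2).
\]
By Lemma \ref{L3} and \eqref{CS}, on $\Omega$,
\begin{equation}\label{dec}
\|\varphi^\top(\hat b-b)\|_n^2\le\frac{192}{n\pi^2}\Big\{\Big\|\sum_tz_{s(t)}\xi_t\Big\|_{H^{-1}}^2+n\eta(U)^2+\sum_j\frac{(2S_jD_j+D_j^2)^2}{\ell_j}\Big\}.
\end{equation}
Truncation does not increase the error, so $\|\hat U-U\|_n\le\|\varphi^\top(\hat b-b)\|_n+\eta(U)$. Outside $\Omega$, the loss is at most $L^2$. When $\tilde m=m$ we have $D_j=0$, and Lemma \ref{L4} proves (ii). Part (i) follows in the same way, with $e_t$ in place of $\xi_t$ and without the last term.

For (iii), we have $D_j^2\le\ell_j\sum_{t\in I_j}(m-\tilde m)(X_t)^2$ and $D_j^2\le4L^2\ell_j^2$. The last sum in \eqref{dec} is therefore at most
\[
8\max_j(S_j^2+L^2\ell_j^2)\cdot n\|\tilde m-m\|_n^2 .
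\]
Let $\ell^*=\lceil2\pi^{-1}\log n\rceil$. By (A3), $\PP(\max_j\ell_j>\ell^*)\le n(1-\pi)^{\ell^*}\le1/n$. By (A4) and Chernoff's bound, for fixed $u<u'$,
\[
\PP\Big\{\Big(\sum_{u<t\le u'}e_t\Big)^2>12L^2(u'-u)\log n\Big\}\le2n^{-3}.
\]
There are at most $n^2$ such intervals. So with probability at least $1-3/n$, we have $\max_j(S_j^2+L^2\ell_j^2)\le C\pi^{-2}(\log n)^2$. The exceptional event adds at most $3L^2/n\le CK\Lambda/(n\pi^3)$ to the risk. \qed

\subsection*{Proof of Corollary \ref{C1}}
Let $n_0=512\pi^{-3}\log n$. Then $\mu\le1/n_0$, so $\gamma\le K/n^2$. The discarded cells contain at most $Kn_0$ curves. Hence $\eta(U)^2\le L^2h^{2\beta}+L^2Kn_0/n$, and the second term is absent if no occupied cell is discarded. Now apply Theorem \ref{T2}. If no cell is retained, then $Kn_0\ge n$ and the bound is trivial. The argument for $m$ is the same. \qed

\subsection*{Proof of Theorem \ref{T3}}
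\textit{The design.} Choose a point $c_k$ in each cell, and cut $\{1,\dots,n\}$ into $K/2$ consecutive blocks of length $2n/K$. In block $i$, let $X_t$ alternate between $c_{2i-1}$ and $c_{2i}$. Put $\theta^2=K/(144n\pi^3)$, so that $\theta\le1/12$. For $\omega\in\{-1,1\}^{K/2}$, let $U_\omega$ equal $1+\theta\omega_i$ on cell $2i-1$ and $1-\theta\omega_i$ on cell $2i$. Set
\[
f_t=U_\omega(X_t)-1,\qquad w_n=0,\qquad w_{t-1}=f_t+(1-\pi)w_t .
\]
Each $w_t$ is a convex combination of the sums $f_{t+1}+\dots+f_u$. These are at most $2\theta$ in absolute value, so $|w_t|\le2\theta$.

\textit{The models.} Let the $\delta_t$ be independent Bernoulli$(p_t)$ variables, with $p_t=\pi$ for $t<n$ and $p_n=1$. Let the $Z_t$ be i.i.d.\ standard normal and independent of $(\delta_t)$. Let $\G_t$ be generated by $(\delta_u,Z_u)_{u\le t}$. Define $Y_t=\sqrt{V_t}\,Z_t$, where
\[
V_t=1+w_{t-1}-(1-\delta_t)w_t+(p_t-\delta_t)w_{s(t)}\in[\tfrac12,\tfrac32].
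\]
Then $\E(Y_t\mid\G_{t-1})=0$ and $\E(V_t\mid\G_{t-1})=1+f_t=U_\omega(X_t)$. Moreover, $V_t/U_\omega(X_t)\le2$. Hence (A1)--(A4) hold with $L=6$.

\textit{The law of the data.} On a gap, the sum of the $V_t$ telescopes:
\[
\sum_{t\in I_j}V_t=\ell_j\big(1+\bar p_jw_{\tau_{j-1}}\big),\qquad \bar p_j=\frac1{\ell_j}\sum_{t\in I_j}p_t .
\]
We have $\bar p_j=\pi$ for every gap except the last. The law of $(\delta_t)$ does not depend on $\omega$. Given $(\delta_t)$, the $R_j$ are independent centered normal variables with the variances just displayed.

Let $\omega$ and $\omega'$ differ only in coordinate $i$, and let $\Delta_t$ be the difference of the two sequences $w_t$. Then $|\Delta_t|\le2\theta$. The difference vanishes after block $i$, and it shrinks by the factor $1-\pi$ at each step backward from that block. Hence $\sum_t\Delta_t^2\le4\theta^2(2n/K+1/\pi)$.

For $v,v'\in[5/6,7/6]$, the Kullback--Leibler divergence between $\mathcal N(0,\ell v)$ and $\mathcal N(0,\ell v')$ is at most $(v-v')^2$. The first and last gaps contribute at most $8\theta^2$ in total. Each date $0<t<n$ opens a gap with probability $\pi$. So the divergence between the two laws of the data is at most
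\[
8\theta^2+\pi^3\sum_t\Delta_t^2\le12\theta^2+\frac{8\theta^2n\pi^3}{K}\le\frac{20}{144}.
\]
By Pinsker's inequality, their total variation distance is less than $0.27$.

\textit{Conclusion.} We use Assouad's argument. Given $\tilde U$, estimate $\omega_i$ by the sign that fits $\tilde U$ best on block $i$. A wrong sign contributes at least $2\theta^2/K$ to $\|\tilde U-U_\omega\|_n^2$. For uniform $\omega$, each sign is wrong with probability at least $(1-0.27)/2$. The average risk is therefore at least $0.365\,\theta^2\ge K/(400n\pi^3)$. \qed

\subsection*{Proof of Theorem \ref{T4}}
By (A3), $t-s(t)$ has a geometric tail. For $k\ge1$, the term $e_{t-k}$ enters $B_t$ only if $\delta_{t-k}=\dots=\delta_{t-1}=0$. Its contribution thus has fourth moment at most $L^3(1-\pi)^{k-1}$. By Minkowski's inequality, $B_t\in L^4$, and so $\xi_t\in L^2$. In the same way, $\ell_j$ and $S_j$ have bounded fourth moments given the past at the start of the gap.

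Let $\bar z_t=\sum_{k\ge0}(1-\pi)^k\varphi_{t+1+k}$. This sequence is bounded and stationary, and $|z_t-\bar z_t|=O((1-\pi)^{n-t})$. We replace $z$ by $\bar z$, and add or remove the two gaps that straddle the ends of the sample. This changes each of the sums below by $O_{\PP}(1)$.

By the ergodic theorem, $A/n\to\bar A=\E\,\bar z_{s(0)}\varphi_0^\top$, and $n^{-1}\sum_jz_{(j)}S_jx_j^\top$ converges to a matrix $\bar\Gamma$. Apply \eqref{key} with $\lambda=\pi$ and $w_t=v^\top\bar z_t$, between the first and last recorded dates. Dividing by $n$ and passing to the limit gives
\[
2v^\top\bar Av=\pi\,\E(w_0^2+w_{s(0)}^2)+\E(\delta_0-\pi)(w_0-w_{s(0)})^2 .
\]
The last term is nonnegative by (A3), because $w_0$ and $w_{s(0)}$ are $\G_{-1}$-measurable. Hence $2v^\top\bar Av\ge\pi\E w_0^2\ge\frac\pi4\E(v^\top\varphi_0)^2$, and $\bar A$ is nonsingular.

It follows that $\hat a-a=A^{-1}\sum_jz_{(j)}S_j=O_{\PP}(n^{-1/2})$. We expand the square of $\tilde R_j=S_j-x_j^\top(\hat a-a)$ in \eqref{ab}. The term that is quadratic in $\hat a-a$ sums to $O_{\PP}(1)$, and we obtain
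\[
\sqrt n\,(\hat b-b)=\bar A^{-1}\frac1{\sqrt n}\sum_{t=1}^n\psi_t+o_{\PP}(1),\qquad
\psi_t=\bar z_{s(t)}\xi_t-2\bar\Gamma\bar A^{-1}\bar z_{s(t)}e_t .
\]
The $\psi_t$ are stationary, ergodic, square integrable martingale differences. For such a sequence, $n^{-1/2}\sum_t\psi_t$ converges in law to $\mathcal N(0,\E\psi_0\psi_0^\top)$ \cite{Bi}. This proves the first claim, with $\Sigma=\bar A^{-1}\E(\psi_0\psi_0^\top)\bar A^{-\top}$.

Put $\zeta_j=\sum_{t\in I_j}\psi_t$ and $\Psi_t=\sum_{s(t)<u<t}\psi_u$. The variable $\Psi_t$ is $\G_{t-1}$-measurable and square integrable, so $\E\psi_t\Psi_t^\top=0$. By the ergodic theorem,
\[
\frac1n\sum_j\zeta_j\zeta_j^\top=\frac1n\sum_t\big(\psi_t\psi_t^\top+\psi_t\Psi_t^\top+\Psi_t\psi_t^\top\big)+o_{\PP}(1)\overset{\PP}{\longrightarrow}\E\psi_0\psi_0^\top .
\]
The estimates $\hat a$, $\hat b$ and $\hat\Gamma A^{-1}$ converge to $a$, $b$ and $\bar\Gamma\bar A^{-1}$. With $\bar z$ in place of $z$, this gives $|\hat\zeta_j-\zeta_j|\le o_{\PP}(1)(S_j^2+\ell_j^2)$ uniformly in $j$. Since $\sum_j(S_j^4+\ell_j^4)=O_{\PP}(n)$, we conclude that $\hat\Sigma\to\Sigma$ in probability. \qed

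\subsection*{Proof of Theorem \ref{T5}}
Fix a cell $C_k$, and let $T_i$ be the recorded date that opens the $i$th gap starting in $C_k$. This is a stopping time, because $X_{t+1}$ is $\G_t$-measurable. Attach to that gap the four variables
\[
\ell,\qquad\ell^2,\qquad S,\qquad S^2-\sum_{t\in I}U(X_t),
\]
and set them to zero if $T_i=\infty$.

The event $\{\ell\ge u\}$ is determined at time $T_i+u-1$. Given $\G_{T_i}$, it has probability at most $(1-\pi)^{u-1}\le2^{-(u-1)}$. Write $S=\sum_{u\ge1}e_{T_i+u}\mathbf 1\{\ell\ge u\}$. By (A4) and Minkowski's inequality, $\|\ell\|_{L^q}\le Cq$ and $\|S\|_{L^q}\le Cq^{3/2}$ for $q\ge2$. Each of the four variables therefore has $L^q$ norm at most $Cq^3$. Given $\G_{T_i}$, the first two have means at most $1/\pi$ and $6$. The last two have mean zero, by optional stopping.

After centering by these conditional means, each of the four sequences is a martingale difference in $i$. For a martingale $M$ and $q\ge2$, Burkholder's inequality \cite{Bu} states that $\|M\|_{L^q}\le(q-1)\|[M]^{1/2}\|_{L^q}$. It shows that each centered average over $i\le N$ has $L^q$ norm at most $Cq^4/\sqrt N$. Take $q=2+\log(K/\nu)$ and apply Markov's inequality. Outside an event of probability at most $4Ke^{-q}\le\nu$, all $4K$ centered averages are at most $C\rho$ in absolute value. We work outside this event.

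The matrix of the system \eqref{imp} is $I+Q$, where $Q$ has nonnegative entries. The $k$th row sum of $Q$ is the average of $\ell_j-1$ over $\mathcal J_k$. For small enough $c$, it is at most
\[
\pi^{-1}-1+C\rho\le1-\tfrac12(2\pi-1).
\]
So $I+Q$ is invertible, and its inverse has norm at most $2/(2\pi-1)$ as an operator for the maximum norm.

Choose a point $c_k$ in each cell. Before truncation, the image of $(\check m(C_k)-m(c_k))_k$ under $I+Q$ has entries equal to the average of $S_j$ over $\mathcal J_k$, up to an error of at most $2\eta$. Hence
\[
\Delta:=\sup_x|\check m(x)-m(x)|\le\frac{C(\eta+\rho)}{2\pi-1}.
\]
The same argument applies to $\check U$, with $S_j^2-\sum_{t\in I_j}U(X_t)$ in place of $S_j$. There is one further term, the average of $2S_jD_j+D_j^2$, where $|D_j|\le\ell_j\Delta$. Since $\Delta\le2L$,
\[
|2S_jD_j+D_j^2|\le\Delta\{S_j^2+(1+2L)\ell_j^2\}.
\]
The averages of $S_j^2$ and $\ell_j^2$ are at most $C$. Therefore $\sup_x|\check U(x)-U(x)|\le C(\eta+\rho+\Delta)/(2\pi-1)$. \qed

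\subsection*{Proof of Theorem \ref{T6}}
Take three independent i.i.d.\ sequences indexed by $\mathbb Z$: Bernoulli$(1/2)$ variables $\delta_t$, uniform signs $\sigma_t$, and standard normal variables $Z_t$. Let $\G_t$ be generated by all three up to time $t$. Write $\sigma=\sigma_{s(t)}$ for the sign drawn when the current gap opened. Define $Y_t=\sqrt{V_t}\,Z_t$, where
\[
(X_t,V_t)=
\begin{cases}
\big(c_{\sigma},\ 1+2\theta\sigma(1-\delta_t)\big)&\text{if }\delta_{t-1}=1,\\[2pt]
\big(c_{-\sigma},\ 1-2\theta\sigma\delta_t\big)&\text{if }\delta_{t-1}=0.
\end{cases}
\]
This process is a shift-equivariant function of an i.i.d.\ sequence, so it is stationary and ergodic. The predictor $X_t$ is $\G_{t-1}$-measurable. We have $\E(V_t\mid\G_{t-1})=1+\theta\sigma$ in the first case and $1-\theta\sigma$ in the second. In both cases this equals $U(X_t)$. Also $V_t\ge1/2$ and $V_t/U(X_t)\le2$. This proves (i)--(iii).

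A gap of length one has $V_t=1$. In a longer gap, the first day has $V_t=1+2\theta\sigma$, the last day has $V_t=1-2\theta\sigma$, and every other day has $V_t=1$. So the $V_t$ sum to $\ell_j$ on every gap. The law of $(X_t,\delta_t,\sigma_t)_{t\in\mathbb Z}$ does not involve $\theta$. Given these variables, the $R_j$ are independent with laws $\mathcal N(0,\ell_j)$. This proves (iv). \qed

\begin{thebibliography}{99}
\bibitem{AL} P. M. Aronow and P. Lopatto. Nearly-minimax variance estimation under rough random design. arXiv:2607.13170, 2026.
\bibitem{Bi} P. Billingsley. The Lindeberg--L\'evy theorem for martingales. \emph{Proc. Amer. Math. Soc.} 12, 1961.
\bibitem{Bo} J. A. Boyan. Technical update: least-squares temporal difference learning. \emph{Machine Learning} 49, 2002.
\bibitem{Bu} D. L. Burkholder. Sharp inequalities for martingales and stochastic integrals. \emph{Ast\'erisque} 157--158, 1988.
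\bibitem{CLW} T. T. Cai, M. Levine and L. Wang. Variance function estimation in multivariate nonparametric regression with fixed design. \emph{J. Multivariate Anal.} 100, 2009.
\bibitem{Ch} M. Chaouch. Volatility estimation in a nonlinear heteroscedastic functional regression model with martingale difference errors. \emph{J. Multivariate Anal.} 170, 2019.
\bibitem{Co} J. H. Cochrane. The risk and return of venture capital. \emph{J. Financial Economics} 75, 2005.
\bibitem{dH} X. d'Haultf\oe uille. A new instrumental method for dealing with endogenous selection. \emph{J. Econometrics} 154, 2010.
\bibitem{DCB} A. Djeniah, M. Chaouch and A. A. Bouchentouf. Functional conditional volatility modeling with missing data: inference and application to energy commodities. arXiv:2310.00356, 2023.
\bibitem{DG} D. Duffie and P. Glynn. Estimation of continuous-time Markov processes sampled at random time intervals. \emph{Econometrica} 72, 2004.
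\bibitem{FY} J. Fan and Q. Yao. Efficient estimation of conditional variance functions in stochastic regression. \emph{Biometrika} 85, 1998.
\bibitem{Fu} M. Fukasawa. Realized volatility with stochastic sampling. \emph{Stochastic Process. Appl.} 120, 2010.
\bibitem{HR} G. Hall and J. Rust. Estimation of endogenously sampled time series: the case of commodity price speculation in the steel market. \emph{J. Econometrics} 222, 2021.
\bibitem{HH} L. P. Hansen and R. J. Hodrick. Forward exchange rates as optimal predictors of future spot rates: an econometric analysis. \emph{J. Political Economy} 88, 1980.
\bibitem{LaW} T. L. Lai and C. Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.} 10, 1982.
\bibitem{LL} N. La\"ib and D. Louani. Nonparametric kernel regression estimation for functional stationary ergodic data: asymptotic properties. \emph{J. Multivariate Anal.} 101, 2010.
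\bibitem{LMRZZ} Y. Li, P. A. Mykland, E. Renault, L. Zhang and X. Zheng. Realized volatility when sampling times are possibly endogenous. \emph{Econometric Theory} 30, 2014.
\bibitem{LLV} N. Ling, L. Liang and P. Vieu. Nonparametric regression estimation for functional stationary ergodic data with missing at random. \emph{J. Statist. Plann. Inference} 162, 2015.
\bibitem{LW} O. Linton and Y.-J. Whang. Nonparametric estimation with aggregated data. \emph{Econometric Theory} 18, 2002.
\bibitem{PG} A. P\'erez-Gonz\'alez, J. M. Vilar-Fern\'andez and W. Gonz\'alez-Manteiga. Nonparametric variance function estimation with missing data. \emph{J. Multivariate Anal.} 101, 2010.
\bibitem{SGWH} Y. Shen, C. Gao, D. Witten and F. Han. Optimal estimation of variance in nonparametric regression with random design. \emph{Ann. Statist.} 48, 2020.
\bibitem{Tr} J. A. Tropp. Freedman's inequality for matrix martingales. \emph{Electron. Commun. Probab.} 16, 2011.
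\bibitem{TVR} J. N. Tsitsiklis and B. Van Roy. An analysis of temporal-difference learning with function approximation. \emph{IEEE Trans. Automat. Control} 42, 1997.
\bibitem{WBCL} L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36, 2008.
\end{thebibliography}

\end{document}
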